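\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newenvironment{pf}{\par\noindent\textbf{Proof.} }{\hfill$\blacksquare$\par\medskip}
\newenvironment{remark}{\par\medskip\noindent\textbf{Remark.} }{\par\medskip}

\def\R{\mathbb{R}}  \def\Es{\mathsf{E}}
\def\Var{\operatorname{Var}}  \def\Cov{\operatorname{Cov}}
\def\Rc{\mathcal{R}} \def\Xc{\mathcal{X}} \def\Ec{\mathcal{E}}
\def\one{\mathbf{1}} \def\zero{\mathbf{0}}
\def\ab{\mathbf{a}} \def\bb{\mathbf{b}} \def\cb{\mathbf{c}} \def\db{\mathbf{d}}
\def\gb{\mathbf{g}} \def\hb{\mathbf{h}} \def\pb{\mathbf{p}} \def\sg{\mathbf{s}}
\def\ub{\mathbf{u}} \def\vb{\mathbf{v}} \def\wb{\mathbf{w}} \def\xb{\mathbf{x}}
\def\yb{\mathbf{y}} \def\zb{\mathbf{z}} \def\bxb{\bar{\mathbf{x}}}
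\def\lb{\boldsymbol{\lambda}} \def\tb{\boldsymbol{\theta}}
\def\xib{\boldsymbol{\xi}} \def\pib{\boldsymbol{\pi}}

\title{On the Network-Optimal Regret of Distributed Online Constrained Optimization with Exponentially Vanishing Violation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies distributed online convex optimization in which $N$ agents with private costs share $m$ fixed constraints $\sum_i\gb_i(\xb_i)\preceq\zero$ and communicate over digraphs that are jointly connected in every $Q$ rounds.
We give an algorithm with regret at most $28L_fC_xN^{3/2}\sqrt{QT}$ at every horizon $T$, where $L_f$ bounds the cost subgradients and $C_x$ bounds the local decisions. This bound does not depend on the constraints.
The violation in round $t$ decays exponentially in $t$, so the total violation is bounded even when no cancellation between rounds is allowed.
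Neither Slater's condition nor bounded dual iterates are assumed. If Slater's condition holds, all decisions are exactly feasible after a time logarithmic in the inverse of the unknown margin.
In each round an agent broadcasts $2m$ real numbers and an integer header that does not depend on the data.
We also prove that the dependence of the regret on $N$, $Q$ and $T$ is optimal, up to an absolute constant, among all algorithms with $o(\sqrt T)$ total violation.
On every fixed undirected graph of diameter $D$, the optimal order is $N\sqrt{DT}$.
\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{outing}, power dispatch and other networked decision problems require agents with private costs to share limited resources. The limits are constraints $\sum_i\gb_i(\xb_i)\preceq\zero$ of which each agent knows one summand. No agent can check feasibility alone, and information travels one link at a time.

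When the costs change unpredictably, decisions are judged by their \emph{regret} against the best fixed feasible decision \cite{Zink} and by their constraint violation.
Lee and Zavlanos \cite{LZ} introduced this problem and analyzed a consensus-based primal-dual method. They bounded both quantities by $O(\sqrt T)$, assuming that the dual iterates remain bounded. Written out, their coefficient of $\sqrt T$ is of order $N^4Q/\eta$, where $\eta$ is the smallest positive consensus weight.

Li, Yi and Xie \cite{LYX} removed the assumption on the dual iterates, with regret $O(T^{1/2+2c})$ and violation $O(T^{1-c/2})$ for $c\in(0,1/4)$.
Yi \emph{et al.} \cite{YLXJ}, who also allow time-varying constraints, obtained $O(\sqrt T)$ regret with violation $O(T^{3/4})$ in general and $O(\sqrt T)$ under Slater's condition. In both papers, slack in one round may offset excess in another.
For nonseparable problems on a fixed undirected graph, Pan \emph{et al.} \cite{Pan} report $O(\sqrt T)$ regret and violation without such offsets. They use a bounded dual domain and exchange estimates of the whole decision vector.

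In this paper, we make the violation vanish exponentially fast, assuming only that a feasible point exists, and we determine the regret that this requires. If the network can add up a few vectors of $\R^m$ in $\tau$ rounds, our algorithm guarantees
\[
\Rc(T)\le 14L_fC_xN\sqrt{\tau T},\qquad
\sum_{i=1}^N\gb_i(\xb_{i,t})\preceq 12NC_g\,e^{-t/(600Nm^2\tau)}\,\one .
\]
Here $C_g$ bounds the $\gb_i$. The first bound holds for all $T$, and the second holds after $O(\tau Nm^3\log(Nm))$ rounds. On the graph sequences of \cite{LZ} one can take $\tau=4NQ$. A lower bound shows that the resulting factor $N^{3/2}\sqrt Q$ cannot be improved. The price is local computation: our agents evaluate $m$-dimensional log-concave integrals, where those of \cite{LZ} take a projected gradient step.

The main idea is to give each agent a resource budget and a \emph{distribution} over Lagrange multipliers. The agent's mean response to these multipliers respects its budget exactly. The distribution also changes slowly in its own covariance norm, however degenerate the constraints are. One Newton step on the budgets every $\tau$ rounds is therefore enough.

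Our method is most closely related to interior-point techniques. Smoothing an optimal value by an integral appears in \cite{LasZ}, and the self-concordance of log-Laplace transforms of log-concave measures underlies the entropic barrier of Bubeck and Eldan \cite{BE}. Tracking a barrier-regularized leader by Newton steps goes back to \cite{AHR}, and Gatmiry and Mhammedi \cite{GM} do so with outdated Hessians. Barrier-based decomposition of offline problems is studied in \cite{NS}. Updating in blocks is used by Wan \emph{et al.} \cite{Wan} to obtain nearly optimal network dependence for online consensus problems. Our lower bound adapts the delay argument of \cite{WO,Wan}, and our summation routines adapt flooding \cite{KLO} and network coding \cite{HK}.

More broadly, bounded violation is known for a single online learner with access to the entire constraint function \cite{YN,Guo}. Distributed methods with feasible iterates are known for time-invariant costs \cite{Liu,Wu}.

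Section~\ref{sec:prelim} collects notation and facts on log-concave densities. Section~\ref{sec:prob} states the problem, and Section~\ref{sec:algo} presents the algorithm. Section~\ref{sec:conv} proves the upper bounds, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:con} concludes. The lemmas are proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations and Terminologies}
We write $[N]=\{1,\dots,N\}$, $\ab'$ for a transpose, $\|\cdot\|$ for the Euclidean norm, $P_X$ for the projection onto $X$, and $[\ab]_+$ for the positive part. The vector $\one$ has all entries equal to one, and $\one\otimes\pib$ stacks $N$ copies of $\pib$. The relations $\preceq$ and $\prec$ hold componentwise. For symmetric matrices, $A\le B$ means that $B-A$ is positive semidefinite. For positive definite $A$ we set $\|\ab\|_A=\sqrt{\ab'A\ab}$. Two such matrices are \emph{within a factor} $\omega$ if $A\le\omega B$ and $B\le\omega A$; the same is then true of their inverses.

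\subsection{Log-Concave Densities}
We use two classical results.
\begin{theorem}[Pr\'ekopa \cite{Pre}]\label{thm:pre}
If $\phi(\lb,\tb)\ge0$ is jointly log-concave, then $\int\phi(\lb,\tb)\,d\lb$ is log-concave in $\tb$. In particular, a nonzero linear functional of a random vector with a log-concave density has a log-concave density.
\end{theorem}
\begin{theorem}[see \cite{BMP}]\label{thm:mom}
If $Y\ge0$ has a log-concave density, then $(\Es Y^r/r!)^{1/r}$ is nonincreasing in $r=1,2,\dots$.
\end{theorem}
Consequently, for a real random variable $Y$ with a log-concave density,
\begin{align}
\Var Y&\le(\Es Y)^2\quad\text{if }Y\ge0,\label{eq:m2}\\
\Var\big((Y-\Es Y)^2\big)&\le 8(\Var Y)^2.\label{eq:m4}
\end{align}
The first compares $r=1$ with $r=2$. For the second, let $\tilde Y$ be an independent copy of $Y$ and compare $r=2$ with $r=4$ for $|Y-\tilde Y|$, which has a log-concave density. This gives $2\Es(Y-\Es Y)^4+6(\Var Y)^2\le24(\Var Y)^2$, which is \eqref{eq:m4}.

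\section{Problem Formulation and Application}\label{sec:prob}
There are $N\ge2$ agents, labeled $1,\dots,N$, with a common clock. At the end of round $t$ each agent may broadcast one message. Agent $i$ receives the message of agent $j$, and recognizes its sender, if $(i,j)\in\Ec_t$. The edge sets need not be known to the agents.
\begin{assumption}\label{as:net}
There is an integer $Q\ge1$ such that the digraph $([N],\Ec_t\cup\dots\cup\Ec_{t+Q-1})$ is strongly connected for every $t\ge1$.
\end{assumption}
This is the connectivity assumption of \cite{LZ} without its conditions on weights. We take $Q$ to be known, and remove this requirement in Corollary~\ref{cor:Q}. The network is used only to compute sums (see Appendix~\ref{app:sum} for the proof).

\begin{lemma}\label{lem:sum}
Let Assumption~\ref{as:net} hold, and let agent $i$ hold $\ab_i\in\R^{2m}$. By broadcasting at most one vector of $\R^{2m}$ per round, all agents can learn $\sum_i\ab_i$ within $\tau/2$ rounds, where
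\begin{itemize}
\item[(a)] $\tau=2N(N-1)Q$ in general;
\item[(b)] $\tau=4NQ$ if each message also carries an integer header, which is independent of the $\ab_i$ and has bit length polynomial in $N$ and $Q$;
\item[(c)] $\tau=4DQ$, with no header, if the agents know a strongly connected digraph of diameter $D$ each of whose edges appears at least once in every $Q$ consecutive rounds.
\end{itemize}
\end{lemma}
From now on $\tau$ is any of these values. Rounds $(j-1)\tau+1,\dots,j\tau$ form \emph{block} $j$. In one block the network can thus compute four sums of vectors of $\R^m$.

\subsection{Online Distributed Constrained Optimization}
In round $t$, agent $i$ chooses $\xb_{i,t}\in X_i\subset\R^{n_i}$. It then pays $f_{i,t}(\xb_{i,t})$ and observes a subgradient $\sg_{i,t}$ of $f_{i,t}$ at $\xb_{i,t}$. The costs may be chosen adaptively. The set $X_i$ and the map $\gb_i:X_i\to\R^m$ are known to agent $i$ only. Let $X=\prod_iX_i$ and
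\[
\gb(\xb)=\sum_{i=1}^N\gb_i(\xb_i),\qquad \Xc=\{\xb\in X:\gb(\xb)\preceq\zero\}.
\]
With $\xb_t=(\xb_{1,t},\dots,\xb_{N,t})$, the regret and the total violation are
\[
\Rc(T)=\sup_{\xb^*\in\Xc}\sum_{t=1}^T\sum_{i=1}^N\big(f_{i,t}(\xb_{i,t})-f_{i,t}(\xb_i^*)\big),\qquad
\Rc^c(T)=\sum_{t=1}^T\big\|[\gb(\xb_t)]_+\big\|.
\]
The measure $\|[\sum_t\gb(\xb_t)]_+\|$ of \cite{LYX,YLXJ} is at most $\Rc^c(T)$. The measure of \cite{LZ} is $\|\sum_t\mathcal F(\gb(\xb_t))\|$ for an $L_{\mathcal F}$-Lipschitz penalty $\mathcal F$ vanishing on the nonpositive orthant. It is at most $L_{\mathcal F}\Rc^c(T)$, because $\|\mathcal F(\yb)\|\le L_{\mathcal F}\|[\yb]_+\|$.

\subsection{Application to networks with exact balance constraints}
Flow conservation in routing and power balance in a grid have the form $\sum_i(A_i\xb_i-\db_i)=\zero$, with $A_i$ and $\db_i$ private to node $i$. They fit the model with $\gb_i(\xb_i)=(A_i\xb_i-\db_i,\ \db_i-A_i\xb_i)$. No strictly feasible point exists, so a safety margin cannot be added. Moreover, without storage a surplus in one round does not repair a deficit in another. Our results apply to this case and show that the imbalance in each round decays exponentially, even though the costs keep changing.

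\section{An Online Distributed Algorithm for Globally Constrained Optimization}\label{sec:algo}
The algorithm uses the bounds $C_x$, $L_f$ and $C_g$ of Assumption~\ref{as:fn} in Section~\ref{sec:conv}. Fix $\kappa>0$. For $\lb\in\R^m_+$ and $\tb\in\R^{n_i}$, let
\begin{equation}\label{eq:q}
q_i(\lb,\tb)=\min_{\xb\in X_i}\Big\{\tb'\xb+\frac\kappa2\|\xb\|^2+\lb'\gb_i(\xb)\Big\},
\end{equation}
and let $\xib_i(\lb,\tb)$ be the unique minimizer. The function $q_i$ is jointly concave and $\xib_i$ is continuous. By Danskin's theorem, $\nabla_{\tb}q_i=\xib_i$ and, for $\lb\succ\zero$, $\nabla_{\lb}q_i=\gb_i(\xib_i)$. Since the objective in \eqref{eq:q} is $\kappa$-strongly convex,
\begin{equation}\label{eq:smooth}
q_i(\lb,\tb+\hb)\ge q_i(\lb,\tb)+\hb'\xib_i(\lb,\tb)-\frac{\|\hb\|^2}{2\kappa}.
\end{equation}

The vector $\tb$ will be a scaled sum of past subgradients. An agent that followed the regularized leader under a budget $\gb_i(\xb)\preceq\ub$ would maximize $q_i(\lb,\tb)-\lb'\ub$ over $\lb$. We integrate instead:
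\begin{equation}\label{eq:F}
F_i(\ub,\tb)=\log\int_{\R^m_+}e^{q_i(\lb,\tb)-\lb'\ub}\,d\lb .
\end{equation}
Let $U_i=\{\ub:\gb_i(\xb)\prec\ub\text{ for some }\xb\in X_i\}$, an open convex set. For $\ub\in U_i$, let $\lb$ have the log-concave density proportional to the integrand in \eqref{eq:F}. Define the agent's \emph{price}, its covariance, and the agent's \emph{response} by
\[
\pb_i(\ub,\tb)=\Es\lb,\qquad H_i(\ub,\tb)=\Cov\lb,\qquad \bxb_i(\ub,\tb)=\Es\,\xib_i(\lb,\tb).
\]
The next lemma justifies these definitions and shows that the response stays within the budget (see Appendix~\ref{app:local} for the proof).

\begin{lemma}\label{lem:local}
Let Assumption~\ref{as:fn} hold.
\begin{itemize}
\item[(a)] $F_i(\ub,\tb)<\infty$ if and only if $\ub\in U_i$. On $U_i\times\R^{n_i}$, the function $F_i$ is concave in $\tb$, the matrix $H_i$ is positive definite, $\nabla_{\ub}F_i=-\pb_i$, $\nabla^2_{\ub}F_i=H_i$ and $\nabla_{\tb}F_i=\bxb_i$.
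\item[(b)] For all $\ub\in U_i$ and all $\tb$, we have $\bxb_i(\ub,\tb)\in X_i$ and $\gb_i(\bxb_i(\ub,\tb))\preceq\ub$.
\item[(c)] There is a unique $\ub\in U_i$ with $\pb_i(\ub,\zero)=\one/(2C_g)$. It satisfies $C_g\one\preceq\ub\preceq3C_g\one$.
\end{itemize}
\end{lemma}

The agents trade budgets so as to equalize their prices. The trading proceeds in \emph{steps} $k=0,1,\dots$, one per block. Agent $i$ holds $(\ub_i^k,\tb_i^k)$, and $\pb_i^k$, $H_i^k$, $\bxb_i^k$ are evaluated at this pair. Let $M_i^k=H_i^{k'}$ with $k'=\max\{0,m\lfloor k/m\rfloor-m\}$, so that $k-k'\le2m-1$. Step $k$ is
\begin{subequations}\label{eq:step}
\begin{align}
\pib^k&=\Big(\sum_j(M_j^k)^{-1}\Big)^{-1}\sum_j(M_j^k)^{-1}\pb_j^k,\label{eq:pi}\\
\vb_i^k&=(M_i^k)^{-1}(\pb_i^k-\pib^k),\label{eq:v}\\
\ub_i^{k+1}&=\ub_i^k+\vb_i^k+\wb_i^k,\qquad \tb_i^{k+1}=\tb_i^k+\hb_i^k.\label{eq:upd}
\end{align}
\end{subequations}
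The input $\wb^k$ lowers the total budget, and $\hb^k$ brings in new subgradients. During step $k$ the network computes two sums: the vector sum in \eqref{eq:pi}, and column $(k\bmod m)+1$ of $\sum_j(H_j^{m\lfloor k/m\rfloor})^{-1}$. Given the matrix sum for $k=0$, the one in \eqref{eq:pi} is therefore always available in time.

Algorithm~\ref{alg} runs copies of this recursion on a doubling schedule. Set $\delta=1/(100m)$, and let $K_0\ge4$ be the smallest power of two such that
\begin{equation}\label{eq:K0}
K_0/\log K_0\ge4Nm/\delta^2=4\cdot10^4Nm^3 .
\end{equation}
Then $K_0=O(Nm^3\log(Nm))$, and \eqref{eq:K0} also holds for every $K\ge K_0$.

\begin{algorithm}[ht]\caption{Distributed Online Budget Exchange}\label{alg}
\begin{algorithmic}[1]
\STATE In blocks $1,\dots,K_0$, agent $i$ starts anywhere in $X_i$ and uses $\xb_{i,t+1}=P_{X_i}[\xb_{i,t}-C_x\sg_{i,t}/(L_f\sqrt t)]$.
\STATE For each $K\in\{K_0,2K_0,4K_0,\dots\}$, run a separate copy of lines 3--5 with
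\[
\kappa=\frac{9\delta^2K}{NC_x^2},\qquad \alpha=\frac{3\delta^2\sqrt K}{\tau NL_fC_x},\qquad J=\frac K2-m .
\]
\STATE \emph{Set-up} (blocks $K/2+1,\dots,K/2+m$). Let $\tb_i^0=\zero$ and $\epsilon_0=1$, and take $\ub_i^0$ from Lemma~\ref{lem:local}(c). Compute $\bb=\sum_i\ub_i^0$ and $\sum_i(H_i^0)^{-1}$.
\STATE \emph{Tightening} (steps $k=0,\dots,J-1$, in blocks $K/2+m+1,\dots,K$). Apply \eqref{eq:step} with $\hb^k=\zero$ and $\wb_i^k=\zero$ for $i\neq1$. Agent $1$ sets
\[
\beta_k=\min\{\epsilon_k,\ \delta/(\bb'\pb_1^k)\},\qquad \wb_1^k=-\beta_k\bb,\qquad \epsilon_{k+1}=\epsilon_k-\beta_k .
\]
\STATE \emph{Learning} (steps $k=J,\dots,J+K-1$, in blocks $K+1,\dots,2K$). Agent $i$ plays $\xb_{i,t}=\bxb_i^k$ throughout the block. Apply \eqref{eq:step} with $\wb^k=\zero$, $\epsilon_{k+1}=\epsilon_k$ and $\hb_i^k=\alpha\sum_t\sg_{i,t}$, summed over the block.
\end{algorithmic}
\end{algorithm}

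After block $K_0$, exactly one copy supplies the decisions. At most two copies are active at any time, so four sums per block suffice. By \eqref{eq:pi}--\eqref{eq:v} we have $\sum_i\vb_i^k=\zero$. Together with Lemma~\ref{lem:local}(c), this gives in every copy
\begin{equation}\label{eq:inv}
\sum_{i=1}^N\ub_i^k=\epsilon_k\bb,\qquad 0\le\epsilon_k\le1,\qquad NC_g\one\preceq\bb\preceq3NC_g\one .
\end{equation}

\begin{remark}
The algorithm is deterministic and does not use the horizon. As in \cite{LZ}, real numbers are transmitted exactly. We also treat the local minimizations and integrals as exact. The integrals are over $\R^m_+$ whatever the dimension $n_i$.
\end{remark}

\section{Regret Analysis}\label{sec:conv}
Section~\ref{ssec:as} states the assumptions. Sections~\ref{ssec:dis} and~\ref{ssec:iter} analyze one copy, and Section~\ref{ssec:main} derives the main results.

\subsection{Assumptions}\label{ssec:as}
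\begin{assumption}\label{as:fn}
There are known constants $C_x,L_f,C_g>0$ such that, for all $i$ and $t$:
\begin{itemize}
\item[(a)] $X_i$ is compact and convex, and $\|\xb\|\le C_x$ on $X_i$.
\item[(b)] $f_{i,t}$ is convex and $\|\sg_{i,t}\|\le L_f$.
\item[(c)] $\gb_i$ is continuous with convex components, and $\|\gb_i(\xb)\|\le C_g$ on $X_i$.
\item[(d)] $\Xc$ is nonempty.
\end{itemize}
\end{assumption}
The \emph{margin} $\sigma\ge0$ is the largest number such that $\gb(\xb)\preceq-\sigma\one$ for some $\xb\in X$. Slater's condition is $\sigma>0$. We do not assume it, and the algorithm does not use $\sigma$.

\subsection{Bounded Network Disagreement}\label{ssec:dis}
Vectors without an agent index are stacked over the agents. Let $U=\prod_iU_i$ and $F(\ub,\tb)=\sum_iF_i(\ub_i,\tb_i)$, and let $H$ and $M^k$ be block diagonal with blocks $H_i$ and $M_i^k$. Expectations refer to the product of the local densities, which is log-concave with mean $\pb$ and covariance $H$. The following stability estimate contains no constant that depends on the constraints (see Appendix~\ref{app:stab} for the proof).

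\begin{lemma}\label{lem:stab}
Let Assumption~\ref{as:fn} hold, let $\ub\in U$, and suppose that
\[
r:=\|\db\|_{H(\ub,\tb)}+\|\hb\|/\sqrt\kappa\le1/30 .
\]
Then $\ub+s\db\in U$ for all $s\in[0,1]$. Let $\pb(s)$ and $H(s)$ be evaluated at $(\ub+s\db,\tb+s\hb)$, and let $\bar H=\int_0^1H(s)\,ds$. Any two of the matrices $H(s)$ are within a factor $e^{3r}$, and
\[
\pb(1)=\pb(0)-\bar H\db+\zb\quad\text{with}\quad\|\zb\|_{\bar H^{-1}}\le\|\hb\|/\sqrt\kappa .
\]
\end{lemma}

The prices may become very large when $\sigma=0$. We therefore measure their disagreement relative to their covariances:
\[
\Delta_k=\min_{\pib\in\R^m}\|\pb^k-\one\otimes\pib\|_{(H^k)^{-1}} .
\]
This quantity stays small (see Appendix~\ref{app:dis} for the proof).

\begin{lemma}\label{lem:dis}
Let Assumptions~\ref{as:net} and~\ref{as:fn} hold. In every copy, all iterates satisfy $\ub^k\in U$ and $\Delta_k\le\frac53\delta$, and all steps satisfy $(\pb^k)'\vb^k\le\frac{10}3\delta^2$.
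\end{lemma}

\subsection{Basic Iterate Relations}\label{ssec:iter}
Both main results follow from the potential $\Phi_k=F(\ub^k,\tb^k)$ (see Appendix~\ref{app:iter} for the proof of the next lemma).

\begin{lemma}\label{lem:iter}
Let Assumptions~\ref{as:net} and~\ref{as:fn} hold. In every copy:
\begin{itemize}
\item[(a)] For $0\le k<J+K$,
\[
\Phi_{k+1}-\Phi_k\ge(\hb^k)'\bxb^k-(\pb^k)'\wb^k-4\delta^2 .
\]
\item[(b)] For $0\le k\le J+K$ and every $\hat\ub\in U$ with $\sum_i\hat\ub_i=\epsilon_k\bb$,
\[
\Phi_k\le F(\hat\ub,\tb^k)+2\delta^2 .
\]
\end{itemize}
\end{lemma}
Part (a) says that the potential records the costs paid and the value of the budget withdrawn. Part (b) says that the total budget is always divided almost optimally.

\subsection{Main Results}\label{ssec:main}
We first bound the regret in the cost.

\begin{proposition}\label{prop:reg}
Let Assumptions~\ref{as:net} and~\ref{as:fn} hold. Then Algorithm~\ref{alg} satisfies, for every $T\ge1$,
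\[
\Rc(T)\le14\,L_fC_xN\sqrt{\tau T}.
\]
In particular, $\Rc(T)\le28L_fC_xN^{3/2}\sqrt{QT}$ with Lemma~\ref{lem:sum}(b), and $\Rc(T)\le28L_fC_xN\sqrt{DQT}$ with Lemma~\ref{lem:sum}(c).
\end{proposition}
\begin{pf}
Fix $\xb^*\in\Xc$ and a copy $K$, and let $\tb=\tb^{J+K}=\sum_{k=J}^{J+K-1}\hb^k$. Summing Lemma~\ref{lem:iter}(a) over the learning steps gives
\begin{equation}\label{eq:r1}
\sum_{k=J}^{J+K-1}(\hb^k)'\bxb^k\le\Phi_{J+K}-\Phi_J+4K\delta^2 .
\end{equation}
To bound $\Phi_{J+K}$, put $\gamma=1/K$ and
\[
\ub_i^*=\gb_i(\xb_i^*)+\frac{\epsilon_J\bb-\gb(\xb^*)}N\succeq\gb_i(\xb_i^*),\qquad
\hat\ub=(1-\gamma)\ub^*+\gamma\ub^J .
\]
By \eqref{eq:inv}, $\sum_i\hat\ub_i=\epsilon_J\bb=\epsilon_{J+K}\bb$. Let $\psi_i(\lb)=\min_{\xb\in X_i}\lb'\gb_i(\xb)$. Evaluating the objective in \eqref{eq:q} at $\xb_i^*$, and at a point attaining $\psi_i(\lb)$, we get for $\lb\succeq\zero$
\begin{align*}
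q_i(\lb,\tb_i)-\lb'\ub_i^*&\le\tb_i'\xb_i^*+\tfrac\kappa2C_x^2,\\
q_i(\lb,\tb_i)-\lb'\ub_i^J&\le C_x\|\tb_i\|+\tfrac\kappa2C_x^2+\psi_i(\lb)-\lb'\ub_i^J .
\end{align*}
Combine these with weights $1-\gamma$ and $\gamma$, and use $\gamma\psi_i(\lb)=\psi_i(\gamma\lb)\le q_i(\gamma\lb,\zero)$:
\[
q_i(\lb,\tb_i)-\lb'\hat\ub_i\le\tb_i'\xb_i^*+2\gamma C_x\|\tb_i\|+\tfrac\kappa2C_x^2+q_i(\gamma\lb,\zero)-(\gamma\lb)'\ub_i^J .
\]
Exponentiate, integrate with the change of variable $\lb\mapsto\gamma\lb$, take logarithms, and sum over $i$. Since $\tb^J=\zero$ and $\|\tb_i\|\le\alpha K\tau L_f$, the result is
\[
F(\hat\ub,\tb)\le\tb'\xb^*+6\delta^2\sqrt K+\tfrac92K\delta^2+Nm\log K+\Phi_J .
\]
This is finite, so $\hat\ub\in U$ and Lemma~\ref{lem:iter}(b) applies. By \eqref{eq:K0}, $Nm\log K\le K\delta^2/4$ and $6\sqrt K+2\le K/4$. Hence $\Phi_{J+K}-\Phi_J\le\tb'\xb^*+5K\delta^2$. Inserting this in \eqref{eq:r1} and dividing by $\alpha$ gives
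\begin{equation}\label{eq:r2}
\sum_{t=K\tau+1}^{2K\tau}\sum_{i=1}^N\sg_{i,t}'(\xb_{i,t}-\xb_i^*)\le\frac{9K\delta^2}\alpha=3\tau NL_fC_x\sqrt K .
\end{equation}

The only property of the $\sg_{i,t}$ used so far is $\|\sg_{i,t}\|\le L_f$. Replacing those after round $T$ by zero changes no decision up to round $T$. Thus \eqref{eq:r2} remains true when its sum is stopped at $T$.

The copies that play by round $T$ have $K<T/\tau$, so their values of $\sqrt K$ sum to at most $(2+\sqrt2)\sqrt{T/\tau}$. Finally, $T'$ rounds of projected subgradient descent with nonincreasing steps $a_t$ have regret at most $2C_x^2/a_{T'}+\frac12L_f^2\sum_{t\le T'}a_t$ against any point of $X_i$ \cite{Zink}. Line 1 therefore contributes at most $3NL_fC_x\sqrt T$. The claim follows from the convexity of the costs and $3(2+\sqrt2)+3<14$.
\end{pf}

We next bound the violation in each round.

\begin{proposition}\label{prop:vio}
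Let Assumptions~\ref{as:net} and~\ref{as:fn} hold, and put $T_0=K_0\tau$ and $T_1=600Nm^2\tau$. Then Algorithm~\ref{alg} satisfies, for every $t>T_0$,
\begin{equation}\label{eq:vio}
\gb(\xb_t)\preceq3\big[4NC_g\,e^{-t/T_1}-\sigma\big]_+\one .
\end{equation}
Consequently, $\Rc^c(T)\le2NC_gT_0$ for all $T$. If $\sigma>0$, then $\xb_t\in\Xc$ for all $t>\max\{T_0,\ T_1\log(4NC_g/\sigma)\}$.
\end{proposition}
\begin{pf}
Let $K$ be the copy that plays in round $t$, so that $t\le2K\tau$. By Lemma~\ref{lem:local}(b) and \eqref{eq:inv},
\begin{equation}\label{eq:v1}
\gb(\xb_t)\preceq\epsilon_J\bb\preceq3\epsilon_JNC_g\one .
\end{equation}
If $\epsilon_J=0$, then \eqref{eq:vio} holds. Otherwise $\beta_k<\epsilon_k$ in every tightening step, so $-(\pb^k)'\wb^k=\delta$ for all $k<J$. Lemma~\ref{lem:iter}(a) then gives
\begin{equation}\label{eq:v2}
\Phi_J-\Phi_0\ge J(\delta-4\delta^2).
\end{equation}
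Since $q_i(\lb,\zero)-\lb'\ub_i^0\ge-4C_g\one'\lb$, we have $\Phi_0\ge-Nm\log(4C_g)$.

Take $\tilde\xb\in X$ with $\gb(\tilde\xb)\preceq-\sigma\one$, let $c=\epsilon_JC_g+\sigma/N>0$, and set
\[
\hat\ub_i=\gb_i(\tilde\xb_i)+\frac{\epsilon_J\bb-\gb(\tilde\xb)}N\succeq\gb_i(\tilde\xb_i)+c\one .
\]
Then $\hat\ub\in U$, $\sum_i\hat\ub_i=\epsilon_J\bb$, and $q_i(\lb,\zero)-\lb'\hat\ub_i\le\frac\kappa2C_x^2-c\one'\lb$. By Lemma~\ref{lem:iter}(b),
\[
\Phi_J\le\tfrac92K\delta^2-Nm\log c+2\delta^2 .
\]
Insert both bounds in \eqref{eq:v2}. As $J\ge0.4K$, $\delta\le0.01$ and $K\ge10$,
\[
Nm\log\frac{4C_g}c\ge K\delta\,(0.384-0.045-0.002)\ge\frac{K\delta}3 .
\]
Therefore
\[
\epsilon_JNC_g+\sigma=Nc\le4NC_g\,e^{-K/(300Nm^2)}\le4NC_g\,e^{-t/T_1},
\]
and \eqref{eq:v1} yields \eqref{eq:vio}.

The first $T_0$ rounds add at most $NC_gT_0$ to $\Rc^c(T)$. By \eqref{eq:vio}, the others add at most $12\sqrt m\,NC_gT_1$, which is at most $NC_gT_0$ by \eqref{eq:K0}. The last claim is immediate from \eqref{eq:vio}.
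\end{pf}

\begin{remark}
Compared with \cite[Propositions 1 and 2]{LZ}, the coefficient of $\sqrt T$ in the regret falls from order $N^4Q/\eta$ to $N^{3/2}\sqrt Q$, or to $N^2\sqrt Q$ without headers. The violation falls from $O(\sqrt T)$ to a constant, and the hypothesis on the dual iterates is no longer needed.
\end{remark}

Knowledge of $Q$ can be removed by restarting (see Appendix~\ref{app:Q} for the proof).

\begin{corollary}\label{cor:Q}
Let Assumptions~\ref{as:net} and~\ref{as:fn} hold with $Q$ unknown. With two more integers in the header, a restarted version of Algorithm~\ref{alg} satisfies, for all $T\ge1$,
\begin{align*}
\Rc(T)&\le56L_fC_xN^{3/2}\sqrt{QT}+4L_fC_xN^2Q\log_2(4Q),\\
\Rc^c(T)&\le2C_gN^2Q\big(16K_0+\log_2(4Q)\big).
\end{align*}
\end{corollary}

\section{A Matching Lower Bound}\label{sec:lower}
The following bound applies to all algorithms. They may be randomized, send arbitrary messages, and know the graphs and all of the constraints in advance.

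\begin{proposition}\label{prop:low}
Let $G$ be a connected undirected graph on $[N]$ with diameter $D$. Let $\Ec_t$ contain the edges of $G$, in both directions, when $Q$ divides $t$, and be empty otherwise. There are $X_i$ and affine $\gb_i$, with $m=n_i=2$ and $\sigma>0$, that have the following property. For every algorithm and every $T\ge DQ$, there are linear costs for which Assumption~\ref{as:fn} holds and
\[
\Es\Big[\Rc(T)+\frac{NL_fC_x}{C_g}\Rc^c(T)\Big]\ge\frac1{12}L_fC_xN\sqrt{DQT}.
\]
\end{proposition}
\begin{pf}
Let $d=\lceil D/2\rceil$. Every node is at distance at least $d$ from one of the two ends of a diameter. Hence there are a node $j$ and a set $S$ of at least $N/2$ nodes, all at distance at least $d$ from $j$.

Let $c=C_x/\sqrt2$ and $\xb_i=(y_i,z_i)\in X_i=[-c,c]\times[0,c]$. Define
\[
\gb_i=\frac{C_g}{2c|S|}(y_i-z_i,\ -y_i-z_i)\quad(i\in S),\qquad \gb_j=\frac{C_g}{2c}(-y_j,\ y_j),
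\]
and $\gb_i=\zero$ for the other agents. Then $\|\gb_i\|\le C_g$. Let $\bar y$ and $\bar z$ be the averages over $S$. The larger component of $\gb(\xb)$ is $\frac{C_g}{2c}(|\bar y-y_j|-\bar z)$. It is negative when all $\xb_i=(0,c)$, so $\sigma>0$.

Divide time into periods of $B=dQ$ rounds. Let $\zeta_t$ be a uniform random sign that is constant on each period and independent between periods. Set $f_{i,t}=\frac{L_f}{\sqrt2}(\zeta_ty_i+z_i)$ for $i\in S$, and $f_{i,t}=0$ otherwise. Since $\zeta_t\bar y+\bar z\ge\zeta_ty_j-(|\bar y-y_j|-\bar z)$,
\[
\sum_if_{i,t}(\xb_{i,t})\ge\frac{L_f|S|}{\sqrt2}\zeta_ty_{j,t}-\frac{|S|L_fC_x}{C_g}\big\|[\gb(\xb_t)]_+\big\| .
\]
Within a period, at most $d-1$ exchanges of messages precede any decision. So $y_{j,t}$ is independent of $\zeta_t$, and $\Es[\zeta_ty_{j,t}]=0$.

The point with all $\xb_i=(-c\operatorname{sign}\sum_{t\le T}\zeta_t,\ 0)$ is feasible and has total cost $-\frac12L_fC_x|S|\,|\sum_{t\le T}\zeta_t|$. The squared lengths of the periods within $[1,T]$ sum to at least $\lfloor T/B\rfloor B^2\ge BT/2$. Khintchine's inequality, with its sharp constant $1/\sqrt2$ \cite{Sza}, gives $\Es|\sum_{t\le T}\zeta_t|\ge\frac12\sqrt{BT}$. Averaged over the signs, the expectation in the statement is thus at least
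\[
\tfrac14L_fC_x|S|\sqrt{BT}\ge\tfrac1{8\sqrt2}L_fC_xN\sqrt{DQT}.
\]
Some choice of signs attains at least the average, and $8\sqrt2<12$.
\end{pf}

An algorithm with worst-case violation $o(\sqrt T)$ must therefore have worst-case regret at least $(\frac1{12}-o(1))L_fC_xN\sqrt{DQT}$. This matches Proposition~\ref{prop:reg} for every $G$ and $Q$; fixed graphs are the case $Q=1$. When $G$ is a path we have $D=N-1$, so $N^{3/2}\sqrt{QT}$ is the optimal order under Assumption~\ref{as:net}.

\section{Conclusions and Future Work}\label{sec:con}
We showed that coupled constraints can be enforced up to an exponentially vanishing error in each round, with no constraint qualification. The accompanying regret is independent of the constraints and optimal in $N$, $Q$ and $T$. We do not claim that the transient $T_0$ or the decay time $T_1$ is optimal, and their numerical constants are large. It would be useful to reduce them, to analyze inexact integration and quantized messages, and to learn whether first-order local updates can give the same guarantees.

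\appendix
\subsection{Nomenclature}
\begin{gather*}
\delta=\frac1{100m},\qquad T_0=K_0\tau,\qquad T_1=600Nm^2\tau,\qquad J=\frac K2-m,\\
\frac\kappa2NC_x^2=\frac92K\delta^2,\qquad \alpha\tau L_f\sqrt N=\delta\sqrt\kappa,\qquad \alpha\tau NL_fC_x=3\delta^2\sqrt K .
\end{gather*}

\subsection{Proof of Lemma \ref{lem:sum}}\label{app:sum}
Call $Q$ consecutive rounds a \emph{window}. By Assumption~\ref{as:net}, every nonempty proper set of agents has an outgoing link in every window.

(a) If all agents that know $\ab_i$ keep broadcasting it, everyone knows it after $N-1$ windows. Do this for $i=1,\dots,N$ in turn.

(c) Pass partial sums toward agent $1$ along a shortest-path tree, one level per window. Then flood the total for $D$ windows.

(b) We follow the network coding argument of \cite{HK}. A \emph{packet} is a pair $(\cb,\sum_jc_j\ab_j)$ with header $\cb\in\mathbb Z^N$. Agent $i$ starts with the packet whose header is the $i$th unit vector. In each of $2NQ$ rounds it broadcasts an integer combination of the packets it holds. The coefficients come from a fixed table, indexed by the agent, the current round, and the sender and arrival round of the stored packet.

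Choose a prime $P$ with $2^{N+N^3Q}<P<2^{N+N^3Q+1}$, and draw the table entries independently and uniformly from $\{0,\dots,P-1\}$. Fix an admissible graph sequence and a nonzero $\yb\in\mathbb F_P^N$. Let $Z$ be the set of agents that hold a header with $\cb'\yb\neq0\bmod P$. Initially $Z$ is nonempty. For a packet sent by a member of $Z$, the value $\cb'\yb$ is uniform modulo $P$ given the past. So in each window, a proper set $Z$ fails to grow with conditional probability at most $1/P$.

If $Z\neq[N]$ after $2N$ windows, it failed to grow in at least $N+2$ of them. This has probability at most $4^NP^{-N-2}$. There are fewer than $P^N$ vectors $\yb$ and at most $2^{2N^3Q}$ graph sequences, and $4^N2^{2N^3Q}P^{-2}<1$. Hence some table works for all of them, and we fix it.

With this table, the headers held by each agent span $\mathbb F_P^N$. They have a nonzero $N\times N$ minor, so they also span $\R^N$, and the agent can solve for $\sum_j\ab_j$. Each round multiplies the largest header entry by at most $(2N^2Q+1)P$, which gives the bound on the bit length. \hfill$\blacksquare$

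\subsection{Proof of Lemma \ref{lem:local}}\label{app:local}
We drop the index $i$ and write $\phi(\lb)$ for the integrand in \eqref{eq:F}.

(a) If $\ub\in U$, then $\phi(\lb)\le Ce^{-c\one'\lb}$ for some $C,c>0$, locally uniformly in $(\ub,\tb)$. So all moments are finite and we may differentiate under the integral, which gives the three formulas. The covariance of a density is positive definite. Concavity in $\tb$ follows from Theorem~\ref{thm:pre}.

If $\ub\notin U$, separating $\ub$ from $U$ gives a nonzero $\lb_0\succeq\zero$ with $\lb_0'(\gb(\xb)-\ub)\ge0$ on $X$. Then $\phi(\lb+s\lb_0)\ge\phi(\lb)>0$ for all $s\ge0$, and the integral diverges.

(b) The mean $\bxb$ lies in $X$ because $X$ is compact and convex. For each coordinate $j$,
\[
\int_0^\infty[\gb(\xib)-\ub]_j\,\phi\,d\lambda_j=\int_0^\infty\frac{\partial\phi}{\partial\lambda_j}\,d\lambda_j=-\phi\big|_{\lambda_j=0}\le0 .
\]
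Integrating over the other coordinates gives $\Es\,\gb(\xib)\preceq\ub$. By Jensen's inequality, $\gb(\bxb)\preceq\ub$.

(c) Let $\pib=\one/(2C_g)$. Restricting \eqref{eq:F} to a ball of small radius $\rho$ around $\pib$ shows that
\[
F(\ub,\zero)+\pib'\ub\ge\text{const}+\log\int_{\|\yb\|\le\rho}e^{-\yb'\ub}\,d\yb ,
\]
which tends to infinity with $\|\ub\|$. The left side is lower semicontinuous by Fatou's lemma. It is finite exactly on the open set $U$ and strictly convex there. It therefore has a unique stationary point in $U$, where $\pb=\pib$. Integrating $\partial(\lambda_j\phi)/\partial\lambda_j$ over $\R^m_+$ gives $u_jp_j=1+\Es\big[\lambda_j[\gb(\xib)]_j\big]$. Hence $|u_j-1/p_j|\le C_g$, and $1/p_j=2C_g$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:stab}}\label{app:stab}
We first bound the variance of the response, by an argument in the style of \cite{Mau}. At any $(\ub,\tb)$ with $\ub\in U$, inequality \eqref{eq:smooth} and the concavity of $F$ in $\tb$ give, for real $a$,
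\[
\log\Es\,e^{a\hb'\xib}-\frac{a^2\|\hb\|^2}{2\kappa}\le F(\ub,\tb+a\hb)-F(\ub,\tb)\le a\hb'\bxb .
\]
Expanding to second order at $a=0$ yields
\begin{equation}\label{eq:var}
\Var(\hb'\xib)\le\|\hb\|^2/\kappa .
\end{equation}

Let $s^*=\sup\{s\in[0,1]:\ub+s\db\in U\}>0$, and consider $s<s^*$. For a polynomial $\chi(\lb)$, differentiation under the integral gives
\[
\frac d{ds}\Es\chi=\Cov(\chi,Z_s),\qquad Z_s=\hb'\xib(\lb,\tb+s\hb)-\db'\lb .
\]
By \eqref{eq:var}, the standard deviation of $Z_s$ is at most $\rho(s):=\|\db\|_{H(s)}+\|\hb\|/\sqrt\kappa$. For $\ab\neq\zero$, the Cauchy--Schwarz inequality, Theorem~\ref{thm:pre} and \eqref{eq:m4} give
\begin{equation}\label{eq:ode}
\Big|\frac d{ds}\ab'H(s)\ab\Big|=\Big|\Cov\Big(\big(\ab'(\lb-\pb(s))\big)^2,Z_s\Big)\Big|\le\sqrt8\,\rho(s)\,\ab'H(s)\ab .
\end{equation}
Taking $\ab=\db$ shows that $d\rho/ds\le\sqrt2\rho^2$; if $\db=\zero$, then $\rho$ is constant. As $\rho(0)=r\le1/30$, we obtain
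\[
\sqrt8\,\rho(s)\le\frac{\sqrt8\,r}{1-\sqrt2\,r}\le3r .
\]
By \eqref{eq:ode}, any two matrices $H(s)$ with $s<s^*$ are within a factor $e^{3r}$.

It follows that $d\pb/ds=-H(s)\db+\Cov(\lb,\hb'\xib)$ is bounded on $[0,s^*)$. So are $\pb(s)$ and $dF/ds=\hb'\bxb-\db'\pb$. By Fatou's lemma $F$ is finite at $s^*$, so $\ub+s^*\db\in U$. Since $U$ is open, $s^*=1$, and the estimates extend to $[0,1]$ by continuity.

Integrating $d\pb/ds$ gives the stated formula with $\zb=\int_0^1\Cov(\lb,\hb'\xib)\,ds$. For every $\ab$, \eqref{eq:var} and Jensen's inequality give
\[
|\ab'\zb|\le\frac{\|\hb\|}{\sqrt\kappa}\int_0^1\|\ab\|_{H(s)}\,ds\le\frac{\|\hb\|}{\sqrt\kappa}\,\|\ab\|_{\bar H},
\]
which is the bound on $\zb$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:dis}}\label{app:dis}
Whenever $\ub^k\in U$, the inputs of step $k$ satisfy
\begin{equation}\label{eq:in}
\|\wb^k\|_{H^k}+\|\hb^k\|/\sqrt\kappa\le\delta .
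\end{equation}
Indeed, in a tightening step $\hb^k=\zero$, and \eqref{eq:m2} applied to $\bb'\lb_1\ge0$ gives $\|\wb^k\|_{H^k}\le\beta_k\bb'\pb_1^k\le\delta$. In a learning step $\wb^k=\zero$ and $\|\hb^k\|\le\alpha\tau L_f\sqrt N=\delta\sqrt\kappa$.

Let $r_k=\|\vb^k+\wb^k\|_{H^k}+\|\hb^k\|/\sqrt\kappa$ and $\omega=6/5$. Note that $3\delta\le1/30$ and $e^{18m\delta}=e^{0.18}<\omega$. We prove by induction on $k$ that $\ub^k\in U$, that $\Delta_k\le\frac53\delta$, and that $r_j\le3\delta$ for all $j<k$. For $k=0$ all prices are equal, so $\Delta_0=0$.

Assume the claim up to $k$, and write $M=M^k$. By Lemma~\ref{lem:stab}, each earlier step changes the covariance by a factor of at most $e^{9\delta}$. So $M$ and $H^k$ are within a factor $\omega$. The vector $\pib^k$ minimizes $\|\pb^k-\one\otimes\pib\|_{M^{-1}}$, and therefore
\begin{equation}\label{eq:vM}
\|\vb^k\|_M=\|\pb^k-\one\otimes\pib^k\|_{M^{-1}}\le\sqrt\omega\,\Delta_k .
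\end{equation}
Since $\sum_i\vb_i^k=\zero$, we get $(\pb^k)'\vb^k=\|\vb^k\|_M^2\le\omega\Delta_k^2\le\frac{10}3\delta^2$. We also get $\|\vb^k\|_{H^k}\le\omega\Delta_k\le2\delta$, so $r_k\le3\delta$ by \eqref{eq:in}.

Lemma~\ref{lem:stab} now applies to step $k$. It gives $\ub^{k+1}\in U$ and
\[
\pb^{k+1}-\one\otimes\pib^k=(M-\bar H)\vb^k-\bar H\wb^k+\zb .
\]
At most $2m$ steps separate $k'$ from $k+1$, so any two of $M$, $H^k$, $\bar H$ and $H^{k+1}$ are within a factor $\omega$. In particular, $\|(M-\bar H)\vb^k\|_{M^{-1}}\le(\omega-1)\|\vb^k\|_M$. Using \eqref{eq:in} and \eqref{eq:vM},
\begin{align*}
\Delta_{k+1}&\le\sqrt\omega\,(\omega-1)\|\vb^k\|_M+\sqrt\omega\,\big(\|\wb^k\|_{\bar H}+\|\zb\|_{\bar H^{-1}}\big)\\
&\le\omega(\omega-1)\Delta_k+\omega\delta\le\tfrac85\delta<\tfrac53\delta .
\end{align*}
This completes the induction. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:iter}}\label{app:iter}
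(a) Take expectations at $(\ub^k,\tb^k)$. By \eqref{eq:smooth} and Jensen's inequality,
\begin{align*}
\Phi_{k+1}-\Phi_k&\ge\log\Es\exp\big((\hb^k)'\xib-\lb'(\vb^k+\wb^k)\big)-\frac{\|\hb^k\|^2}{2\kappa}\\
&\ge(\hb^k)'\bxb^k-(\pb^k)'\wb^k-(\pb^k)'\vb^k-\frac{\|\hb^k\|^2}{2\kappa}.
\end{align*}
By Lemma~\ref{lem:dis} and \eqref{eq:in}, the last two subtracted terms total at most $(\frac{10}3+\frac12)\delta^2<4\delta^2$.

(b) Assume $\hat\ub\neq\ub^k$. Let $\db=(\hat\ub-\ub^k)/\|\hat\ub-\ub^k\|_{H^k}$, and consider the convex function $\varphi(s)=F(\ub^k+s\db,\tb^k)$ for $s\ge0$. Since $\sum_i\db_i=\zero$, we have $\dot\varphi(0)=-(\pb^k-\one\otimes\pib)'\db$ for every $\pib$. Hence $\dot\varphi(0)\ge-\Delta_k\ge-1/60$.

Lemma~\ref{lem:stab} with displacement $(\db/30,\zero)$ gives $\ddot\varphi\ge e^{-0.1}>0.9$ on $[0,1/30]$. So $\dot\varphi(1/30)>0$, and $\varphi$ attains its minimum in $[0,1/30]$. On that interval,
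\[
\varphi(s)\ge\Phi_k-\Delta_ks+0.45s^2\ge\Phi_k-\Delta_k^2/1.8\ge\Phi_k-2\delta^2 .
\]
The point $\hat\ub$ lies on this ray, which proves (b). \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{cor:Q}}\label{app:Q}
Each agent holds a tag $(l,s)$, initially $(0,1)$, and broadcasts it in every round. From round $s$ on, it runs a fresh Algorithm~\ref{alg} with Lemma~\ref{lem:sum}(b) and with $2^l$ in place of $Q$, ignoring packets that carry other tags. Before round $s$ it plays any point of $X_i$. At the end of round $t$ it adopts the best tag it has seen, preferring a larger level $l$ and then a smaller $s$. It then replaces its tag $(l,s)$ by $(l+1,\,t+N2^{l+1})$ if it has just adopted that tag and $s\le t$, or if a sum due under that tag cannot be decoded.

Let $t_l$ be the round in which level $l$ is first created, with $t_0=0$, and $t_l=\infty$ if this never happens. For $l\ge1$, the best tag of level $l$ has start time $s_l=t_l+N2^l$. Unless level $l+1$ has appeared by then, this tag reaches everyone by round $t_l+(N-1)Q$. If $2^l\ge Q$, this is before $s_l$ and all sums are decoded, so level $l+1$ is never created. Hence at most $\log_2(4Q)$ levels occur. They satisfy $2^l<2Q$ and $\sum_l2^l<4Q$.

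Consider the rounds $t_l<t\le t_{l+1}$. For $l=0$ they form an initial segment of a correct run of Algorithm~\ref{alg}. For $l\ge1$, if there are more than $2NQ$ of them, then every agent adopted the best tag before $s_l$, since a late adoption would have created level $l+1$. Rounds $s_l,\dots,t_{l+1}$ then form an initial segment of a correct run with $\tau=4N2^l$.

Thus all but $2NQ\log_2(4Q)$ rounds belong to correct runs, one per level. Propositions~\ref{prop:reg} and~\ref{prop:vio} apply to these runs, because their proofs use Assumption~\ref{as:net} only to deliver the sums. By the Cauchy--Schwarz inequality, the runs have total regret at most $28L_fC_xN^{3/2}\sqrt{4QT}$. Their total violation is at most $32C_gN^2QK_0$. Each remaining round adds at most $2NL_fC_x$ to the regret and $NC_g$ to the violation. \hfill$\blacksquare$

\end{document}
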